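# On Simultaneous Sufficiency and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sufficient graphical model, each node, or each pair of nodes, depends on the remaining variables through a predictor of small dimension $d$. Each predictor is a function of nearly all $p$ variables, and existing theory avoids the curse of dimensionality by placing it in a reproducing kernel Hilbert space. We show that the predictors need no restriction. Let them be arbitrary measurable functions, and let the conditional laws given the predictors form unknown, $s$-smooth, identifiable families with nonsingular Fisher information. Then the minimax squared Hellinger risk of the nodewise model is of order
$$\min\{1,\ p\,n^{-2s/(2s+d+1)}+e^{\Theta(p)}/n\}.$$
For the pairwise model the upper bound holds with $d+2$ in place of $d+1$. Thus all the unknown predictors together cost only a parametric term. The upper bound follows from an oracle inequality valid for every density. For fixed $p$, an explicit algorithm attains the rate in $O(n^{7/5})$ operations. We also recover graphs of bounded degree from $O(\log p)$ observations, with an exponent on the edge strength that does not depend on the degree.

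## 1. Introduction

In this paper we determine how far nonlinear sufficient dimension reduction removes the curse of dimensionality from a nonparametric graphical model.

Let $X=(X^1,\dots,X^p)$ be a random vector and let $\Gamma=\{1,\dots,p\}$. The conditional independence graph of $X$ has the edge set $\mathcal E$ defined by
$$(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}.$$
Well-known estimators of $\mathcal E$ rely on Gaussian structure (Yuan and Lin, 2007), copula structure (Liu et al., 2009), or additivity (Li et al., 2014). Some assumption is unavoidable, because no valid test of conditional independence has power over all continuous distributions (Shah and Peters, 2020; Neykov et al., 2021).

Li and Kim (2023) proposed to use the nonlinear sufficient dimension reduction of Lee et al. (2013) instead. Their sufficient graphical model postulates, for every pair, a low-dimensional function $U^{ij}$ of $X^{-(i,j)}$ such that
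$$(X^i,X^j)\perp\!\!\!\perp X^{-(i,j)}\mid U^{ij}.\tag{1}$$
At first sight this only moves the difficulty, since $U^{ij}$ is an unknown function of $p-2$ variables. Li and Kim obtain the rate $n^{-1/4}$ by further assuming that $U^{ij}$ lies in a reproducing kernel Hilbert space, and that a regression operator has finite rank and satisfies range conditions. Choi et al. (2026) improve the rate of the reduction step to nearly $n^{-1/3}$, and Kim and Li (2026) treat functional data, under conditions of the same type.

Other nonparametric rates that are free of $p$ require a special form for the joint law. Their exponents depend on the clique size (Vandermeulen et al., 2024), the number of parents or neighbors (Huang et al., 2026; Amini et al., 2022), or an assumed compositional structure (Bos and Schmidt-Hieber, 2023).

We use a feature of (1) that a pair-by-pair analysis cannot see: the reductions hold *simultaneously*, for a single joint distribution. We prove that, once the families of conditional laws are fixed and regular, finitely many numbers determine the joint distribution, and hence every predictor, in a stable way. The only infinite-dimensional unknowns are therefore the families themselves. These are functions of $d+1$ variables for nodes and $d+2$ variables for pairs.

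The closest earlier results concern linear versions of this phenomenon. Conditionals in given exponential families force a finite-dimensional joint family (Besag, 1974; Arnold and Strauss, 1991; see Arnold et al., 2001, for other particular families). In the Tucker model of Vandermeulen and Ledent (2021), the conditional densities lie in finite-dimensional linear spaces, and the sample complexity splits into a smoothing term and a term exponential in $p$. Both results rest on tensor products of linear spaces. Our families are unknown and curved, and both their densities and their log densities may span infinite-dimensional spaces.

Section 2 defines the model, and Section 3 gives the population-level results. Section 4 describes the algorithm. Section 5 contains the risk bounds, the lower bounds, and the results on graph recovery. Section 6 discusses what remains open. All proofs are in the Supplementary Material that follows.

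## 2. Regular sufficient graphical model

Let $X_1,\dots,X_n$ be independent copies of $X$, which has density $\pi$ on $[0,1]^p$. Write $\pi^S$ and $\pi^{-S}$ for the densities of $X^S$ and $X^{-S}$. We use $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for the Lebesgue $L_2$ norm on a unit cube, and
$$h(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|.$$
The Hölder norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones.

Fix a block size $b\in\{1,2\}$, an integer $d\ge1$, and $s>1$, and put $\alpha=\min(s-1,1)$. Fix also $L$, large enough in terms of $d$ and $s$; increasing $L$ only enlarges the model. The positive constants $c,C,K$ depend only on $(b,d,s,L)$ and may change from line to line. The constants $c_p,C_p$ may also depend on $p$.

**Definition 1.** A *regular link* of dimension $k\in\{1,\dots,d\}$ is a family of densities $q(\cdot|u)$ on $[0,1]^b$, indexed by $u\in[0,1]^k$, whose square roots $\phi_u(t)=\sqrt{q(t|u)}$ satisfy the following conditions.

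- (a) The function $(t,u)\mapsto\phi_u(t)$ has $C^s$ norm at most $L$.
- (b) $\|\phi_u-\phi_v\|\ge|u-v|/L$ for all $u,v$.
- (c) $\phi_u(t)\ge1/L$ for all $t,u$.

Condition (b) is the classical regularity of a parametric family. By compactness, a smooth positive family satisfies it for some $L$ exactly when it is identifiable and its Fisher information is everywhere nonsingular.

For each node $i$, fix a set $B_i\subseteq\Gamma$ with $i\in B_i$ and $|B_i|=b$.

**Definition 2.** The *regular sufficient graphical model* $\mathcal P_b$ consists of the densities $\pi$ such that, for each $i$,
$$\pi(x)=\pi^{-B_i}(x^{-B_i})\,q_i\big(x^{B_i}\,|\,U_i(x^{-B_i})\big)\quad\text{a.e.}\tag{2}$$
for some regular link $q_i$ and some measurable function $U_i$.

The links and the predictors are all unknown. By (b), $U_i$ is a function of the conditional law, so it generates the central $\sigma$-field for $X^{B_i}$ versus $X^{-B_i}$. We call $\mathcal P_1$ the nodewise model.

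Let $\mathcal P_{\rm all}$ be the class in which (2) holds with every pair in the role of $B_i$. This is model (1) with regular links. It is contained in $\mathcal P_2$ for every choice of blocks.

We give two examples, in which $a_i$ and $t_i$ are smooth and $t_i$ is nonconstant. Each belongs to $\mathcal P_1$ with $d=1$, for a suitable $L$.

1. $\log\pi(x)=\sum_ia_i(x^i)+g\big(t_1(x^1),\dots,t_p(x^p)\big)$, with $g$ affine in each argument. This includes truncated Gaussian models and allows interactions of every order.
2. $\log\pi(x)=\sum_ia_i(x^i)+g\big(\sum_it_i(x^i)\big)$, with $g$ smooth and $g''<0$. Here the graph is complete, and the conditionals need not form exponential families.

Our estimators are not told of any such form.

For $\pi\in\mathcal P_b$ we have $L^{-4}\pi^{-i}\le\pi\le L^4\pi^{-i}$. Integrating and iterating gives
$$L^{-4|S|}\le\pi^S\le L^{4|S|}\quad\text{a.e., for every }S\subseteq\Gamma.\tag{3}$$

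To cover arbitrary densities, we measure the failure of sufficiency by
$$\tau_i(\pi,q)=\inf_U h\big(\pi,\ \pi^{-B_i}q(\cdot|U)\big),\qquad\tau_{ik}(\pi)=\inf_q\tau_i(\pi,q).$$
The first infimum is over all measurable functions of $x^{-B_i}$, and the second is over regular links of dimension $k$.

## 3. Estimation: population-level theory

### 3.1 Finite determination

If two densities share a link, the difference of their square roots, as a function of $x^{B_i}$, has the form $a\phi_u-a'\phi_v$ with $a,a'\ge0$. We call such a function a *chord*. A chord cannot oscillate rapidly relative to its own size, however small it is.

**Lemma 1.** Every chord $g=a\phi_u-a'\phi_v$ of a regular link satisfies
$$\|g\|\ge\sqrt{aa'}\,|u-v|/L,\qquad|g(t)-g(t')|\le C|t-t'|^\alpha\|g\|.$$

When this holds in every coordinate direction, the difference of the two square roots must be visible at low frequencies.

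**Theorem 1.** There is a linear space of step functions on $[0,1]^p$, of dimension at most $K^p$ and depending only on $(p,b,d,s,L)$, whose orthogonal projection $\Pi$ has the following property. For all regular links $q_1,\dots,q_p$ and all densities $\pi,\pi'$,
$$h^2(\pi,\pi')\le2\|\Pi(\sqrt\pi-\sqrt{\pi'})\|^2+5\sum_{i=1}^p\{\tau_i(\pi,q_i)+\tau_i(\pi',q_i)\}^2.$$

In particular, the members of $\mathcal P_b$ with given links embed in a Euclidean space of dimension at most $K^p$, with distortion at most $\sqrt2$. The passage from a reverse Poincaré inequality to finite dimension is familiar from the study of harmonic functions (Colding and Minicozzi, 1997). Here it is applied to a nonlinear set, one coordinate at a time.

### 3.2 From the density to the predictors and back

The algorithm uses two further facts. The first is that a predictor can be read from a fixed number of values of the density.

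For an integer $\ell\ge2$ and a shift $\zeta\in[0,1/\ell)^b$, let $t_1,\dots,t_m$ be the $m=\ell^b$ points of $\zeta+\ell^{-1}\mathbb Z^b$ in $[0,1)^b$. For a regular link, put
$$F(u)=\big(\phi_u(t_1),\dots,\phi_u(t_m)\big)\Big/\sum_{j=1}^m\phi_u(t_j).$$

**Lemma 2.** There is an $\ell$, depending only on $(b,d,s,L)$, such that the following hold for every regular link and every $\zeta$.

- (i) $|F(u)-F(v)|\ge c|u-v|$.
- (ii) There is a function $G$ on $[0,1]^{b+m}$ with $\|G\|_{C^s}\le C$ and $G(t,F(u))=q(t|u)$.

We fix this $\ell$. Then $V_i=F_i(U_i)$ is a one-to-one transform of $U_i$. It can be computed from the values $\sqrt{\pi(t_j,x^{-B_i})}$, because the marginal factor in (2) cancels.

The second fact is a local form of the identity of Brook (1964). Let $1/\rho$ be an integer and let $\xi\in[0,\rho)^p$. Let $x_{(i)}$ be the point obtained from $x$ by replacing $x^j$ with $\rho\lfloor x^j/\rho\rfloor+\xi^j$ for every $j\le i$. Write $q_i(x)$ for the last factor of (2). Since $x_{(i-1)}$ and $x_{(i)}$ differ only in coordinate $i$, we have, for almost every $(x,\xi)$,
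$$\pi(x)=R(x)\,\pi(x_{(p)}),\qquad R(x)=\prod_{i=1}^p\frac{q_i(x_{(i-1)})}{q_i(x_{(i)})}.\tag{4}$$

The factor $\pi(x_{(p)})$ is constant on each grid cube of side $\rho$. An error in $V_i$ changes $q_i$ by a smooth function of $x^i$, which nearly cancels in a ratio taken at two nearby points. Passing from a density to its predictors and back therefore shrinks the error.

## 4. Estimation: sample-level algorithm

### 4.1 Tuning

Let $\eta$ be the largest integer power of $2$ not exceeding $n^{-1/(2s+d+b)}$. Let $\rho$ be the smallest integer power of $2$ that is at least $\eta^{1/(p+m)}$. Put
$$\lambda=\eta^{2s+d},\qquad T=\lceil s(p+m)/\alpha\rceil.$$
Form $3T$ disjoint batches of size $n'=\lfloor n/(3T)\rfloor$, and let $E_n$ denote the average over the batch in use.

Start from $f\equiv1$ and perform the following three steps $T$ times, with three new batches and new random shifts each time. The final $f$ is the estimator $\tilde\pi$. If $n<3T$, set $\tilde\pi\equiv1$.

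### 4.2 Step 1: Dimension reduction

Draw $\zeta$ uniformly. For each $i$, define a function of $y=x^{-B_i}$ by
$$\hat V_i(y)=\big(\sqrt{f(t_1,y)},\dots,\sqrt{f(t_m,y)}\big)\Big/\sum_j\sqrt{f(t_j,y)}.$$

### 4.3 Step 2: Estimation of the links

Consider partitions $\mathcal T$ of $[0,1)^m$ into dyadic cubes with sides between $\eta$ and $\rho$. Let $r_{\mathcal T}(v)$ be the side of the cube containing $v$. On the first batch, choose $\hat{\mathcal T}_i$ to minimize
$$E_n\,r_{\mathcal T}(\hat V_i)^{2s}+\lambda|\mathcal T|.$$
As with the dyadic trees of Scott and Nowak (2006), the penalty lets the partition adapt to a low-dimensional set.

Take the space of functions on $[0,1]^b$ that are polynomials of degree less than $s$ on each dyadic cube of side $\eta$. Let $\psi_1,\dots,\psi_J$ be an orthonormal basis of it whose first $J_0=\rho^{-b}$ members span the step functions on dyadic cubes of side $\rho$.

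On the second batch, regress each $\psi_j(X^{B_i})$ on $\hat V_i$ by minimum-norm least squares, using polynomials of degree less than $s$ on each cube of $\hat{\mathcal T}_i$. Truncate the fitted function to $[-L,L]$, call it $\hat\mu_{ij}$, and set
$$\hat q_i(x)=\sum_{j=1}^J\hat\mu_{ij}\big(\hat V_i(x^{-B_i})\big)\,\psi_j(x^{B_i}).$$

### 4.4 Step 3: Reconstruction

Draw $\xi$ uniformly. Let $\hat R(x)$ be the product over $i$ of the factors
$$1+\frac{\hat q_i(x_{(i-1)})-\hat q_i(x_{(i)})}{\max\{\hat q_i(x_{(i)}),\,L^{-2}\}},$$
each truncated to $[L^{-4},L^4]$. Let $Q(x)$ be the grid cube of side $\rho$ containing $x$. Using the third batch, replace $f$ by
$$f^+(x)=\hat R(x)\,\rho^{-p}\,E_n\big[1\{X\in Q(x)\}/\hat R(X)\big],\tag{5}$$
truncated to $[L^{-4p},L^{4p}]$. This is a multiplicative correction in the style of Hjort and Glad (1995).

## 5. Asymptotic theory

### 5.1 Oracle inequality

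Our main upper bound makes no assumption on the density. Its estimator is built from tests, following Birgé (2006), and is defined in Section S3.

**Theorem 2.** There is an estimator $\hat\pi$ such that, for every density $\pi$ on $[0,1]^p$,
$$Eh^2(\hat\pi,\pi)\le C\sum_{i=1}^p\min_{1\le k\le d}\Big\{\tau_{ik}^2(\pi)+n^{-2s/(2s+k+b)}\Big\}+\frac{K^p}{n}.$$
In particular,
$$\sup_{\pi\in\mathcal P_b}Eh^2(\hat\pi,\pi)\le Cp\,n^{-2s/(2s+d+b)}+K^p/n.\tag{6}$$

The estimator adapts to a separate dimension at each node. It also covers the situation, raised in the discussion of Li and Kim (2023), in which no exact reduction exists. It then competes with the best approximate predictors among all measurable functions.

### 5.2 Optimality of the rate

**Theorem 3.** Suppose $p\ge d+1$.

(i) For an absolute constant $K_0>1$,
$$\inf_{\hat\pi}\sup_{\pi\in\mathcal P_1}Eh^2(\hat\pi,\pi)\ge c\min\big\{1,\ p\,n^{-2s/(2s+d+1)}+K_0^p/n\big\}.$$

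(ii) The minimax risk over $\mathcal P_{\rm all}$ is at least $cn^{-2s/(2s+d+1)}$. When $p=d+2$, it is at least $cn^{-2s/(2s+d+2)}$.

For the nodewise model, (6) is therefore sharp in both $n$ and $p$, apart from the base of the exponential. The proof obtains the first term with known predictors and the second with known links. So the first term is the price of the links, and the second is the whole price of the predictors. For the pairwise model, $d+2$ is the smallest effective dimension valid for all $p$.

### 5.3 Convergence rate of the algorithm

**Theorem 4.** For every $\pi\in\mathcal P_b$, the estimator of Section 4 satisfies
$$E\|\tilde\pi-\pi\|^2\le C_p\,n^{-2s/(2s+d+b)}.$$
One further application of Step 1 gives predictors with
$$E\int|\hat V_i-V_i|^2\,\pi^{-B_i}\le C_p\,n^{-2s/(2s+d+b)}.$$
Constructing $\tilde\pi$ takes at most $C_pn^{7/5}$ arithmetic operations, and evaluating it at a point takes at most $C_pn^{2/5}$.

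By (3), the same risk bound holds in squared Hellinger distance after $\tilde\pi$ is normalized. No pilot estimate is needed, and $p$ appears in neither the statistical nor the computational exponent.

### 5.4 Graph recovery

Define the strength of the pair $(i,j)$ by
$$\kappa_{ij}(\pi)=\inf\big\{h(\pi,\pi'):X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}\text{ under }\pi'\big\}.$$
It is positive exactly when $(i,j)\in\mathcal E$; see Section S6.

**Theorem 5.** Suppose $\pi\in\mathcal P_b$ and every edge has strength at least $\kappa\in(0,1]$.

(i) With $\hat\pi$ from Theorem 2, the set $\hat{\mathcal E}=\{(i,j):\kappa_{ij}(\hat\pi)>\kappa/2\}$ satisfies
$$P(\hat{\mathcal E}\ne\mathcal E)\le4\kappa^{-2}\big(Cp\,n^{-2s/(2s+d+b)}+K^p/n\big).$$

(ii) If all degrees are at most $\Delta\ge1$, there is an estimator, depending on $\Delta$ and $\kappa$, with
$$P(\hat{\mathcal E}\ne\mathcal E)\le2p^{\Delta+1}\exp\big(K^\Delta\kappa^{-(d+b)/s}-n\kappa^2/32\big).$$

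Thus a sample of order
$$\kappa^{-2}\Delta\log p+K^\Delta\kappa^{-2-(d+b)/s}$$
suffices. The power of $\kappa$ involves the dimension of the predictors, and involves neither the degree nor the clique size.

### 5.5 Necessity of the assumptions

Neither condition (b) nor the requirement that every node be covered can be deleted.

**Proposition 1.**

(i) Let $b=d=1$ and $p\ge2$. If (b) is removed from Definition 1, the minimax squared Hellinger risk is at least $c_p\,n^{-(2s+1)/(2s+p)}$.

(ii) Let $p=3$, and require (2) only for the blocks $\{1\}$, $\{2\}$ and $\{1,2\}$. This class contains a density $\pi_*$ with $(1,2)\in\mathcal E$ such that, for every $n$, the power at $\pi_*$ of any test of $(1,2)\notin\mathcal E$ is at most its size over the class.

Part (i) shows that the curse of dimensionality returns without regularity. Part (ii), which uses the hiding idea of Shah and Peters (2020), shows that sufficiency for the tested pair alone does not make the edge testable.

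## 6. Discussion

Regular sufficient reductions at all nodes constrain one another so strongly that the predictors cease to be a nonparametric unknown. This gives a reason for sufficient graphical models to escape the curse of dimensionality that uses no kernel, rank condition, or completeness condition. The remaining term $e^{\Theta(p)}/n$ has the same form as the cost of a contingency table on $p$ variables.

Our assumptions and those of Li and Kim (2023) are not nested, since we require compact support and smooth positive links. The estimators in Theorems 2 and 5 are not computationally efficient. The constants in Theorem 4 grow rapidly with $p$, and we have not studied the algorithm numerically.

Two questions of sharpness remain. For $\mathcal P_{\rm all}$ with $p>d+2$, we have only placed the effective dimension between $d+1$ and $d+2$. We also do not claim that the power of $\kappa$ in Theorem 5 is optimal.

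## Supplementary Material

### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Since $\|\phi_u\|=\|\phi_v\|=1$,
$$\|g\|^2=(a-a')^2+aa'\|\phi_u-\phi_v\|^2.$$
With (b), this gives the first assertion. By symmetry assume $a\ge a'$. Then $a-a'\le\|g\|$ and $a'|u-v|\le L\|g\|$.

Write $g=(a-a')\phi_u+a'(\phi_u-\phi_v)$. The $\alpha$-Hölder constant of $\phi_u$ is at most $C$. That of $\phi_u-\phi_v$ is at most $C|u-v|$, as follows by integrating $\nabla_u\phi$ along the segment from $v$ to $u$. This proves the second assertion. ∎

**Proof of Theorem 1.** Let $E_{i,l}$ average over dyadic intervals of length $2^{-l}$ in coordinate $i$. Put $D_{i,0}=E_{i,0}$ and $D_{i,l}=E_{i,l}-E_{i,l-1}$ for $l\ge1$. For $\mathbf l\in\{0,1,\dots\}^p$, put $D_{\mathbf l}=\prod_iD_{i,l_i}$. These are mutually orthogonal projections that sum to the identity, and $D_{\mathbf l}$ has rank at most $2^{l_1+\dots+l_p}$.

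Suppose that $g\in L_2$ is a chord in $x^{B_i}$ for almost every $x^{-B_i}$. By Lemma 1 and Fubini's theorem, $\|g-E_{i,l}g\|\le C2^{-l\alpha}\|g\|$. Hence
$$\sum_{\mathbf l}l_i\|D_{\mathbf l}g\|^2=\sum_{l\ge0}\|g-E_{i,l}g\|^2\le A\|g\|^2\tag{7}$$
for an integer $A\ge1$ depending only on $(b,d,s,L)$.

Let $M=8Ap$, and let $\Pi$ be the sum of the $D_{\mathbf l}$ with $\sum_il_i\le M$. Its rank is at most $2^M\binom{M+p}{p}\le2^{2M+p}\le K^p$.

Put $e=\sqrt\pi-\sqrt{\pi'}$ and take any $\delta_i>\tau_i(\pi,q_i)+\tau_i(\pi',q_i)$. By the definition of $\tau_i$, we can write $e=g_i+r_i$, where $g_i$ satisfies (7) and $\|r_i\|\le\delta_i$. Since $1\{\sum_il_i>M\}\le\sum_i\min(l_i/M,1)$,
$$\begin{aligned}
\|e-\Pi e\|^2&\le\sum_i\sum_{\mathbf l}\min(l_i/M,1)\,\|D_{\mathbf l}e\|^2\\
&\le\sum_i\Big(\frac{2A}{M}\|g_i\|^2+2\delta_i^2\Big)
\le\frac12\|e\|^2+\frac52\sum_i\delta_i^2.
\end{aligned}$$
The last step uses $\|g_i\|^2\le2\|e\|^2+2\delta_i^2$. Add $\|\Pi e\|^2$ to both sides, rearrange, and let each $\delta_i$ decrease to its lower limit. ∎

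### S2. Proof of Lemma 2

Let $S_u=\sum_j\phi_u(t_j)\le mL$, and consider the chord $g=\phi_u/S_u-\phi_v/S_v$. Every point of $[0,1]^b$ is within $\sqrt b/\ell$ of some $t_j$. So Lemma 1 gives
$$\|g\|\le\max_j|g(t_j)|+C\ell^{-\alpha}\|g\|.$$
Choose $\ell$ with $C\ell^{-\alpha}\le1/2$. Then $|F(u)-F(v)|\ge\|g\|/2\ge|u-v|/(2mL^2)$, which is (i).

A function on a cube extends to the whole Euclidean space with its $C^s$ norm multiplied by at most a constant (Stein, 1970, Chapter VI). Extend $F$ and $q$ in this way.

Fix $u_0\in[0,1]^k$. By (i), the derivative of $F$ at $u_0$ has a left inverse $\Lambda$ of norm at most $C$. The derivative of $\Lambda F$ is within $1/2$ of the identity on a ball of constant radius $c_1$ about $u_0$. By the inverse function theorem, $\Lambda F$ is injective on that ball. Its inverse is defined on the ball of radius $c_1/2$ about $\Lambda F(u_0)$ and has $C^s$ norm at most $C$.

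Thus $\Psi_{u_0}(v)=(\Lambda F)^{-1}(\Lambda v)$ is defined for $|v-F(u_0)|<c_2$, where $c_2$ is a small constant. If $u\in[0,1]^k$ and $|F(u)-F(u_0)|<c_2$, then (i) gives $|u-u_0|<c_1$, and so $\Psi_{u_0}(F(u))=u$.

Take a fixed smooth, locally finite partition of unity on $\mathbb R^m$ whose supports have diameter less than $c_2/2$. For each member whose support contains some $F(u_0)$, multiply it by the corresponding $\Psi_{u_0}$. The sum $\Psi$ of these products satisfies $\|\Psi\|_{C^s}\le C$ and $\Psi(F(u))=u$. Now set $G(t,v)=q(t|\Psi(v))$. ∎

### S3. Proof of Theorem 2

We use the following bound of Kolmogorov and Tikhomirov (1959). For $\delta\le1$, a subset of a $C^s$ ball on $[0,1]^{k+b}$ that is $\delta$-separated in the supremum norm has log cardinality at most $C\delta^{-(k+b)/s}$. We apply it to square roots of links. Note that, for links of the same dimension,
$$|\tau_i(\pi,q)-\tau_i(\pi,q')|\le\sup|\sqrt q-\sqrt{q'}|.\tag{8}$$

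**A robust test.** For densities $f,g$, let
$$\psi_{f,g}=\frac{\sqrt g-\sqrt f}{\sqrt g+\sqrt f},\qquad 0/0=0.$$
This is the statistic of Baraud and Birgé (2018). Put $\delta=h(f,g)$. We claim that
$$E\exp\{\psi_{f,g}(X)/32\}\le\exp(-\delta^2/512)\quad\text{if }h(\pi,f)\le\delta/20.\tag{9}$$
Write $\psi=\psi_{f,g}$ and $z=\sqrt g-\sqrt f$. We have $4f\psi=g-f-2z^2+z^2\psi$, so $\int f\psi\le-\delta^2/4$. Also $|\psi|\le1$ and $|\sqrt f\psi|\le|z|$. Expanding $\pi=\{\sqrt f+(\sqrt\pi-\sqrt f)\}^2$ gives
$$E\psi\le\Big(-\frac14+\frac1{10}+\frac1{400}\Big)\delta^2\le-\frac{\delta^2}8,\qquad E\psi^2\le\Big(\frac{21}{20}\delta\Big)^2\le2\delta^2.$$
Now (9) follows from $e^y\le1+y+y^2$ for $|y|\le1$.

**Candidates.** Put $\delta_k=n^{-s/(2s+k+b)}$. Let $\mathcal N_k$ be a maximal $\delta_k$-separated set of regular links of dimension $k$. Give each $q\in\mathcal N_k$ the weight $w(q)=\log(d|\mathcal N_k|)$. Then $w(q)\le Cn\delta_k^2$ and $\sum_qe^{-w(q)}\le1$.

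An index $\nu=(q_1,\dots,q_p,j)$ consists of $p$ links from these sets and an integer $1\le j\le2np$. Let $\mathcal S_\nu$ be a maximal subset of the densities
$$\Big\{f:\sum_i\tau_i^2(f,q_i)\le j/n\Big\}$$
whose mutual Hellinger distances exceed $5\sqrt{j/n}$. For distinct $g,g'\in\mathcal S_\nu$, Theorem 1 gives
$$25j/n<2\|\Pi(\sqrt g-\sqrt{g'})\|^2+20j/n.$$

Let $N$ be the rank of $\Pi$. For any density $f$, the points $\sqrt n\,\Pi(\sqrt g-\sqrt f)$, $g\in\mathcal S_\nu$, are therefore more than $1$ apart in $\mathbb R^N$. In particular, $\mathcal S_\nu$ is finite. Each cell of the lattice $N^{-1/2}\mathbb Z^N$ contains at most one of these points, so
$$\sum_{g\in\mathcal S_\nu}e^{-nh^2(f,g)/1024}\le\Big(2\sum_{l\ge0}e^{-l^2/(1024N)}\Big)^N\le(60\sqrt N)^N\le e^{5N^2}.\tag{10}$$
Set $w_\nu=\sum_iw(q_i)+j+5N^2$. Then $\sum_\nu e^{5N^2-w_\nu}\le1$.

**The estimator.** A candidate is a pair $(f,\nu)$ with $f\in\mathcal S_\nu$. Say that $(g,\nu')$ *beats* $(f,\nu)$ if
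$$\frac1{32}\sum_{a=1}^n\psi_{f,g}(X_a)\ge w_{\nu'}-w_\nu.$$
Let $D(f,\nu)$ be the largest $h(f,g)$ among the candidates that beat $(f,\nu)$. Let $\hat\pi$ be the density in a candidate that minimizes $D$.

Of any two candidates, at least one beats the other. Hence $h(\hat\pi,f)\le D(f,\nu)$ for every candidate. For $r\ge20h(\pi,f)$, Markov's inequality, (9) and (10) give
$$P\{D(f,\nu)>r\}\le\sum_{\nu'}e^{w_\nu-w_{\nu'}}\sum_{g\in\mathcal S_{\nu'}:\,h(f,g)>r}e^{-nh^2(f,g)/512}\le e^{w_\nu-nr^2/1024}.$$
Integrating the tail, we obtain
$$Eh^2(\hat\pi,\pi)\le C\{h^2(\pi,f)+w_\nu/n\}.\tag{11}$$

Given $k_1,\dots,k_p$, use (8) to choose $q_i\in\mathcal N_{k_i}$ with $\tau_i(\pi,q_i)\le\tau_{ik_i}(\pi)+\delta_{k_i}$. Take $j=\max\{1,\lceil n\sum_i\tau_i^2(\pi,q_i)\rceil\}$. By maximality, some $f\in\mathcal S_\nu$ has $h^2(\pi,f)\le25j/n$. Substituting in (11), and enlarging $K$ to absorb $CN^2$, proves the theorem. ∎

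### S4. Proofs of Theorem 3 and Proposition 1

Let $H$ denote Hamming distance. Suppose the densities $\pi_\omega$, $\omega\in\{-1,1\}^M$, satisfy
$$nh^2(\pi_\omega,\pi_{\omega'})\le\tfrac14\ \text{ when }H(\omega,\omega')=1,\qquad h(\pi_\omega,\pi_{\omega'})\ge\sigma H(\omega,\omega')/M\ \text{ always}.\tag{12}$$
The sample laws of neighbors are then within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $\omega$ has maximal expected Hamming loss at least $M/4$. Apply it to the index of the $\pi_\omega$ nearest to $\hat\pi$. This gives $\max_\omega Eh(\hat\pi,\pi_\omega)\ge\sigma/8$, so the minimax squared Hellinger risk is at least $\sigma^2/64$.

We will use the regular link
$$q^0(t|u)=1+(2u-1)(t-\tfrac12).$$
Fix a $C^\infty$ function $\chi$ supported in $(0,1)$, with integral zero and range $[-1,1]$. For an integer $N$ and a vector $z$ with entries in $\{0,\dots,N-1\}$, put $\chi_z(x)=\prod_i\chi(Nx^i-z_i)$.

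**The first term in Theorem 3(i).** Let $D=d+1$ and $N=\lceil n^{1/(2s+D)}\rceil$. Let $e_1,\dots,e_D$ be the orthonormal Legendre polynomials on $[0,1]$ of degrees $2,\dots,D+1$. For a small constant $\theta=\theta(d,s)$ and $0<a\le\theta^2$, define densities on $[0,1]^D$ by
$$f_\omega(x)=1+\theta\sum_{i\ne j}e_j(x^i)(x^j-\tfrac12)+aN^{-s}\sum_z\omega_z\chi_z(x).$$
These densities, their marginals, and their conditionals all equal $1+O(\theta)$ in $C^s$. In particular they lie in $[1/2,2]$.

Let $B$ be a proper subset of the $D$ coordinates, with $i\in B$ and $j\notin B$. Orthogonality gives
$$E\{e_j(X^i)\mid x^{-B}\}=\theta(x^j-\tfrac12)+O(\theta^2)\quad\text{in }C^1.$$
By Bessel's inequality, the conditional densities of $X^B$ at $x^{-B}=u$ and $x^{-B}=v$ are at $L_2$ distance at least $\theta|u-v|/2$. Their square roots are at distance at least $\theta|u-v|/6$. They therefore form a regular link of dimension $D-|B|$, with predictor $x^{-B}$.

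Take $p_1=\lfloor p/D\rfloor$ independent groups of this form, with separate signs. Let the remaining coordinates be independent and uniform; they have the link $q^0$. The product $\pi_\omega$ belongs to $\mathcal P_1$ and has $M=p_1N^D$ signs. Put
$$a^2=\theta^4\min(1,N^{2s}/p_1),\qquad\beta=a^2N^{-2s-D}.$$
Then $n\beta\le\theta^4$ and $\beta M=\theta^4\min(1,p_1N^{-2s})\le1$.

Within a group, changing $H$ signs gives a squared Hellinger distance between $c\beta H$ and $2\beta H$. The affinity $1-h^2/2$ is multiplicative over groups, so
$$h^2(\pi_\omega,\pi_{\omega'})\ge2(1-e^{-c\beta H})\ge c'\beta H\ge c'\beta M(H/M)^2.$$
Thus (12) holds with $\sigma^2\ge c\min(1,p\,n^{-2s/(2s+D)})$.

**The second term in Theorem 3(i).** For $z\in\{-1,1\}^p$, let $g_z(x)=\prod_i\{1+z_i(x^i-\frac12)\}$. Every full conditional of a mixture of the $g_z$ is a convex combination of $q^0(\cdot|0)$ and $q^0(\cdot|1)$. So every such mixture belongs to $\mathcal P_1$, with link $q^0$.

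Put $\varrho=\int_0^1\{1-(t-\frac12)^2\}^{1/2}dt\in(\frac12,1)$, $K_0=\varrho^{-1/8}$, and $M=\lfloor K_0^p/8\rfloor$. We may assume $M\ge1$, since otherwise the first term dominates the second up to a constant. This forces $p\ge8$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{p/8}$ sign vectors with mutual Hamming distances at least $p/8$. Keep $2M$ of them. Partition the cube into sets $A_z$ on which $g_z$ is the largest of the retained densities. Then
$$\int_{A_z^c}g_z\le\sum_{z'\ne z}\int\sqrt{g_zg_{z'}}\le2M\varrho^{p/8}\le\tfrac14.$$
Integrating separately over each $A_z$ now shows that, for all real $v_z$,
$$\int\Big|\sum_zv_zg_z\Big|\ge\Big(\frac34-\frac14\Big)\sum_z|v_z|.\tag{13}$$

Arrange the retained vectors in $M$ pairs. Let $\pi_\omega$ be the mixture that gives the $k$th pair the weights $(1\pm a\omega_k)/(2M)$, where $a^2=\min(1,M/n)/16$. Mixing does not increase Hellinger distance, so neighbors satisfy $h^2\le2a^2/M\le1/(8n)$. By (13),
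$$h(\pi_\omega,\pi_{\omega'})\ge\frac12\int|\pi_\omega-\pi_{\omega'}|\ge\frac{aH}{2M}.$$
Hence (12) holds with $\sigma^2\ge c\min(1,K_0^p/n)$. The larger of the two lower bounds proves (i).

**Theorem 3(ii).** Use the first construction with a single group and all other coordinates uniform. Take $D=d+1$, or $D=d+2$ when $p=d+2$.

A pair that meets the group in a nonempty proper subset has a regular link of dimension at most $d$, by the calculation above. Any other pair has a fixed smooth conditional density $f\ge1/2$, which belongs to the regular link $f(t)+(u-\frac12)(t_1-\frac12)$. The densities therefore lie in $\mathcal P_{\rm all}$, and (12) holds with $\sigma^2\ge cN^{-2s}$. ∎

**Proposition 1(i).** Let $N=\lceil n^{1/(2s+p)}\rceil$ and
$$\pi_\omega=1+\tfrac14N^{-s}\sum_{z:\ z_1+\dots+z_p\equiv0\ (\mathrm{mod}\ N)}\omega_z\chi_z.$$
There are $M=N^{p-1}$ terms, and each line parallel to an axis meets the support of at most one. Every full conditional thus has the form $1+\frac14N^{-s}v\chi(Nt-k)$ with $|v|\le1$. Since $\chi$ has range $[-1,1]$, all of these belong to the single family
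$$q(t|u)=1+\tfrac14N^{-s}\sum_{k=0}^{N-1}\chi(Nt-k)\chi(Nu-k).$$
Taking the smallest suitable $u$ gives a measurable predictor, and this family satisfies (a) and (c).

Changing $H$ signs gives a squared Hellinger distance between $c_pN^{-2s-p}H$ and $N^{-2s-p}H/8$. So (12) holds with $\sigma^2=c_pN^{-2s-1}$.

**Proposition 1(ii).** Write $y_i=x^i-\frac12$. For measurable $\varsigma:[0,1]\to\{-1,1\}$, put
$$\pi_\varsigma=\{1+\varsigma(x^3)y_1\}\{1+\varsigma(x^3)y_2\},\qquad\pi_*=1+y_1y_2.$$
In both cases nodes $1$ and $2$ have the link $q^0$. The pair has the regular link $q^0(t_1|u)q^0(t_2|u)$ under $\pi_\varsigma$, and $1+u(t_1-\frac12)(t_2-\frac12)$ under $\pi_*$. The edge $(1,2)$ is absent under $\pi_\varsigma$ and present under $\pi_*$.

Give $\varsigma$ independent fair signs on $N$ equal intervals. Under either hypothesis, the observed values of $X^3$ fall in distinct intervals with probability at least $1-n^2/N$. On that event the averaged null likelihood equals the likelihood under $\pi_*$. The power therefore exceeds the size by at most $n^2/N$. Let $N\to\infty$. ∎

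### S5. Proof of Theorem 4

In this section $C$ may depend on $p$, and we may assume $n\ge3T$. By (3), mean squares under $\pi$ and under Lebesgue measure are equivalent. The tuning gives
$$\rho^{-p},\ \rho^{-m}\le\eta^{-1},\qquad J\le C\eta^{-b},\qquad J/n'\le C\lambda.\tag{14}$$

Condition on the input $f$ of one round, and put $\varepsilon=\|f-\pi\|$. We will show that
$$E\|f^+-\pi\|^2\le C(\rho^{2\alpha}\varepsilon^2+\eta^{2s}).\tag{15}$$
Since $T$ does not depend on $n$ and $\rho^{2\alpha T}\le C\eta^{2s}$, iterating (15) proves the first assertion.

**Step 1.** Fix a node and drop its index. Let $\mathbb P$ denote integration against $\pi^{-B}$. The normalized square root map is Lipschitz on $[L^{-4p},L^{4p}]^m$. Averaging over $\zeta$ therefore gives
$$E\,\mathbb P|\hat V-V|^2\le C\,E\sum_j\int(f-\pi)^2(t_j,y)\,dy\le C\varepsilon^2.\tag{16}$$
Applied to $f=\tilde\pi$, this also derives the second assertion from the first.

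**Step 2: the partition.** Condition on $\zeta$, and put $Z_{\mathcal T}=r_{\mathcal T}(\hat V)^{2s}$. Let $\mathcal M=F([0,1]^k)$, a set that contains $V$.

Construct $\mathcal T^*$ from the cubes of side $\rho$ by repeatedly splitting any cube of side $r>\eta$ whose distance from $\mathcal M$ is less than $r$. Since $F$ is Lipschitz, at most $Cr^{-d}$ cubes of side $r$ are split. By (14), $|\mathcal T^*|\le C\eta^{-d}$.

Each final cube has side $\eta$, or has side at most the smaller of $\rho$ and its distance from $\mathcal M$. Hence
$$Z_{\mathcal T^*}\le\eta^{2s}+\rho^{2\alpha}|\hat V-V|^2.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, every fixed partition satisfies
$$E\exp\{n'(\tfrac12\mathbb PZ_{\mathcal T}-E_nZ_{\mathcal T})\}\le1.$$
A dyadic partition has a prefix code with one bit for each node of its tree, and thus with at most $2|\mathcal T|$ bits. So $\sum_{\mathcal T}e^{-2|\mathcal T|}\le1$. Summing with these weights and using Jensen's inequality gives
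$$E\,\mathbb PZ_{\hat{\mathcal T}}\le E\{2E_nZ_{\hat{\mathcal T}}+4|\hat{\mathcal T}|/n'\}.$$
Now use $1/n'\le C\lambda$, compare the minimizer $\hat{\mathcal T}$ with $\mathcal T^*$, and average over $\zeta$ by (16). The result is
$$E\{\mathbb PZ_{\hat{\mathcal T}}+\lambda|\hat{\mathcal T}|\}\le C(\rho^{2\alpha}\varepsilon^2+\eta^{2s}).\tag{17}$$

**Step 2: the regression.** We use Theorem 1 of Mourtada et al. (2021). Let $W\in\mathbb R^N$ have any distribution, and suppose $E(Y^2|W)\le L^2$. The minimum-norm least squares fit from $n'$ observations, truncated to $[-L,L]$, has expected squared prediction error at most that of the best linear function plus $8L^2N/(n'+1)$.

Condition on $\zeta$ and $\hat{\mathcal T}$. Take $Y=\psi_j(X^B)$, and let $W$ be the vector of at most $C|\hat{\mathcal T}|$ piecewise monomials in $\hat V$. The moment condition holds because $q\le L^2$. By Lemma 2,
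$$E(Y|X^{-B})=\mu_j(V),\qquad\mu_j(v)=\int G(t,v)\psi_j(t)\,dt.$$

On each cube of $\hat{\mathcal T}$, let $\tilde G(t,v)$ be the Taylor polynomial of $G$ in $v$, of degree $\lceil s\rceil-1$, at the center. Define $\tilde\mu_j$ from $\tilde G$ as $\mu_j$ is defined from $G$. Since $\hat V$ is a function of $X^{-B}$, we can subtract $E\{Y-\mu_j(V)\}^2$ from both prediction errors. This gives
$$E\,\mathbb P\{\hat\mu_j(\hat V)-\mu_j(V)\}^2\le\mathbb P\{\tilde\mu_j(\hat V)-\mu_j(V)\}^2+C|\hat{\mathcal T}|/n'.\tag{18}$$

The differences on the right are the coefficients of
$$\{\tilde G(\cdot,\hat V)-G(\cdot,\hat V)\}+\{G(\cdot,\hat V)-G(\cdot,V)\}.$$
The first term is bounded by $CZ_{\hat{\mathcal T}}^{1/2}$. The second has supremum norm and $\alpha$-Hölder constant at most $C|\hat V-V|$. Its distance from the span of $\psi_1,\dots,\psi_{J_0}$ is therefore at most $C\rho^\alpha|\hat V-V|$. Also, by Taylor's theorem, $q(\cdot|u)$ is within $C\eta^s$ of the span of all the $\psi_j$.

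Restore the node index and write $\hat q_i-q_i=e_i^0+e_i^1$, where $e_i^0$ is the projection, in $x^{B_i}$, on the span of $\psi_1,\dots,\psi_{J_0}$. Sum (18) first over all $j$, and then over $j>J_0$ only. Bessel's inequality, together with (14), (16) and (17), gives
$$E\|\hat q_i-q_i\|^2\le C(\varepsilon^2+\eta^{2s}),\qquad E\|e_i^1\|^2\le C(\rho^{2\alpha}\varepsilon^2+\eta^{2s}).\tag{19}$$

**Step 3.** The function $e_i^0$ has the same value at $x_{(i-1)}$ and $x_{(i)}$. Moreover, $|q_i(x_{(i-1)})-q_i(x_{(i)})|\le C\rho$. The truncations can only reduce the errors, so the $i$th factors of $\hat R$ and $R$ differ by at most
$$C\big\{|e_i^1(x_{(i-1)})|+|e_i^1(x_{(i)})|+\rho\,|(\hat q_i-q_i)(x_{(i)})|\big\}.$$

If $x$ is uniform and independent of $\xi$, then each $x_{(i)}$ is uniform on the cube. The shift $\xi$ is independent of the $\hat q_i$, and all factors lie in $[L^{-4},L^4]$. Hence (19) yields
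$$E\|\hat R-R\|^2\le C(\rho^{2\alpha}\varepsilon^2+\eta^{2s}).$$

Let $\mathcal A$ denote averaging over the grid cubes of side $\rho$. Before truncation, (5) has conditional mean $\hat R\,\mathcal A(\pi/\hat R)$. By (4), $\pi=R\,\mathcal A(\pi/R)$. The conditional bias thus has norm at most $C\|\hat R-R\|$. The conditional variance is at most $C\rho^{-p}/n'\le C\eta^{2s}$. By (3), truncation does not increase the error. This proves (15).

**Computation.** We have $J\le Cn^{2/5}$, because $b\le2$ and $2s+d>3$. The basis can be formed in $O(J^3)$ operations.

One evaluation of $f^+$ needs at most $pm$ evaluations of $f$ and $O(J+\log n)$ further operations. Since $T$ does not depend on $n$, each iterate can be evaluated in $O(n^{2/5})$ operations.

A cube containing no observation is never split in an optimal partition. So $\hat{\mathcal T}_i$ is found by bottom-up pruning of a tree with $O(n\log n)$ nodes. The regressions separate into problems of bounded dimension, one for each cube and response, and cost $O(nJ)$ in total. The averages in (5) are stored in a table with $\rho^{-p}\le\eta^{-1}$ entries. The total cost is $O(n^{7/5})$. ∎

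### S6. Proof of Theorem 5

Conditional independence of the pair $(i,j)$ is equivalent to $\pi\,\pi^{-(i,j)}=\pi^{-i}\pi^{-j}$ a.e. This identity passes to $L_1$ limits, by taking a subsequence along which all four factors converge a.e. So $\kappa_{ij}(\pi)=0$ exactly when $(i,j)\notin\mathcal E$.

**Part (i).** We have $|\kappa_{ij}(\hat\pi)-\kappa_{ij}(\pi)|\le h(\hat\pi,\pi)$ for all pairs. An error therefore requires $h(\hat\pi,\pi)\ge\kappa/2$. Apply Markov's inequality and (6).

**Part (ii): entropy.** Put $\gamma=(d+b)/s$ and let $0<\epsilon\le1$. We first show that any subset of the model on $k$ nodes with mutual Hellinger distances exceeding $\epsilon$ has log cardinality at most
$$K^k\epsilon^{-\gamma}.\tag{20}$$
Approximate each of the $k$ links from a net of radius $\epsilon/\sqrt{40k}$. There are at most $\exp\{Ck(\sqrt k/\epsilon)^\gamma\}$ outcomes. If two of the densities have the same outcome, then (8) and Theorem 1 show that their projected square roots are more than $\epsilon/2$ apart. These projections lie in a unit ball of dimension at most $K^k$, so there are at most $(5/\epsilon)^{K^k}$ of them. Enlarging $K$ gives (20).

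Let $c_i=\pi/\pi^{-i}$, and let $N_i$ be the neighborhood of $i$. Averaging over any one coordinate outside $N_i\cup\{i\}$ leaves $c_i$ unchanged. These averages commute, so $c_i$ depends only on $x^i$ and $x^{N_i}$.

For $S\subseteq\Gamma\setminus\{i\}$ with $|S|\le\Delta$, let $\mathcal C_{i,S}$ be the set of $i$th full conditionals of members of $\mathcal P_b$ that depend only on $x^i$ and $x^S$. Put
$$W=\bigcup_{j\in S\cup\{i\}}B_j,\qquad|W|\le4\Delta.$$
Assign to each node of $W$ one of these blocks that contains it.

Suppose $f\in\mathcal C_{i,S}$ comes from $\pi'\in\mathcal P_b$. For almost every $y$, the conditional density $\pi'(x^W|x^{-W}=y)$ belongs to the model on $W$ with the assigned blocks, and its $i$th full conditional is $f$. By (3), the map from a member of that model to its $i$th full conditional is $K^\Delta$-Lipschitz from $h$ to $\|\cdot\|$. By (20), $\mathcal C_{i,S}$ therefore contains an $\epsilon$-net $\mathcal N_{i,S}$ in $\|\cdot\|$ of log cardinality at most $K^\Delta\epsilon^{-\gamma}$.

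Take $\epsilon=\kappa L^{-2\Delta-2}/4$. After enlarging $K$, we have $\log|\mathcal N_{i,S}|\le K^\Delta\kappa^{-\gamma}$.

**Part (ii): the estimator.** With $E_n$ now the full sample average, put
$$\Lambda_i(S)=\max_{f\in\mathcal N_{i,S}}E_n\log f(X),$$
where an empty maximum is $-\infty$. Let $\hat N_i$ be a smallest set $S$ with $\Lambda_i(S)\ge\max_{S'}\Lambda_i(S')-\kappa^2/2$. Join $i$ to the members of $\hat N_i$.

Put $t=\kappa^2/16$ and $h_f=h(\pi,\pi^{-i}f)$. Since $E\sqrt{f/c_i}=1-h_f^2/2$, Markov's inequality gives
$$P\{E_n\log(f/c_i)\ge t-h_f^2\}\le e^{-nt/2}.\tag{21}$$
Choose $f^*\in\mathcal N_{i,N_i}$ with $\|f^*-c_i\|\le\epsilon$. By (3) and $f^*\ge L^{-4}$,
$$E(c_i/f^*)=1+\int\frac{(c_i-f^*)^2}{f^*}\,\pi^{N_i}\le1+L^{4\Delta+4}\epsilon^2=1+t.$$
Therefore
$$P\{E_n\log(f^*/c_i)\le-2t\}\le e^{-nt}.\tag{22}$$

There are at most $p^\Delta$ sets $S$ for each node. The probability that any of the events in (21) or (22) occurs is thus at most the bound in the theorem. Suppose none occurs, and write $\Lambda_i^0=E_n\log c_i$. Then $\Lambda_i(S)<\Lambda_i^0+t$ for every $S$, and $\Lambda_i(N_i)>\Lambda_i^0-2t$.

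If $S$ omits some $j\in N_i$, then for every $f\in\mathcal N_{i,S}$ the density $\pi^{-i}f$ has no edge $(i,j)$. So $h_f^2\ge\kappa^2=16t$, and $\Lambda_i(S)<\Lambda_i^0-15t$.

The tolerance in the definition of $\hat N_i$ is $8t$. Hence $N_i$ meets the criterion, and every set that meets it contains $N_i$. It follows that $\hat N_i=N_i$ for every $i$. ∎
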